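\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The sharp spectrum of the product of projections at arbitrary ranks and noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Joint and individual variation in two data views can be separated using the singular values of the product of two estimated projections. Existing perturbation theory places these values in three intervals, which do not shrink when the signal-to-noise ratio is bounded or the ranks are substantially overestimated. We locate each leading singular value by an explicit formula. For rotationally invariant noise, the error is the subspace estimation error multiplied by $(r/n)^{1/2}$, where $r$ is the signal rank and $n$ is the sample size, and this order cannot be improved. The bound holds in finite samples with absolute constants. It needs no condition on signal strength or spectral gaps, and the estimated ranks may be too small, correct, or proportional to $n$. For the truncated singular value decomposition, we obtain explicit limits under independent and identically distributed noise with four moments. The results identify when a signal leaves the noise cluster, and show that overestimating the ranks can reveal a joint signal that is lost at the true ranks.
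\end{abstract}

\maketitle

\section{Introduction}

When two sets of features are recorded on the same $n$ subjects, one often wants to split the signal into a part common to both sets and parts specific to each \cite{lock,feng}. Sergazinov, Taeb and Gaynanova \cite{stg} read this split from the singular values of $\wh M$, the product of the projections onto the two estimated signal subspaces. Their main theorem confines the joint, non-orthogonal individual and noise singular values to three intervals, whose widths are set by two perturbation norms $\varepsilon_1$ and $\varepsilon_2$.

These intervals have width of constant order in two common situations. One is a bounded signal-to-noise ratio. The other is an estimated rank that is a sizeable fraction of $n$, as happens with the default ranks in both data examples of \cite{stg}. The probabilistic bound on $\varepsilon_2$ in that paper requires exact ranks and a strong signal. Its noise cutoff is derived for purely random subspaces, and accounting for non-random subspaces is left as an open problem. We ask where the singular values actually lie.

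\subsection{Our contributions}
Theorem~\ref{thm:main} replaces the three intervals by a location for each leading singular value. The location depends only on the true subspaces, on how much of each signal the estimates retain, and on how many extra directions they contain. The norms $\varepsilon_1,\varepsilon_2$ can be as large as the subspace estimation error. Our error is smaller than that by a factor $(r/n)^{1/2}$, which is the best possible. The theorem shows that the signal does not move the edge of the noise cluster, which answers the open problem above, and it gives the threshold at which a signal separates from that edge.

The theorem of \cite{stg} is deterministic, whereas Theorem~\ref{thm:main} uses independence and rotational invariance of the noise. Some randomness is necessary for the gain, as we show in \S~\ref{sec:finite}. Theorem~\ref{thm:general} removes rotational invariance for the truncated singular value decomposition (SVD), at the price of being asymptotic.

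\subsection{Related works}
The closest results concern exact ranks and signals above the single-view detection threshold. Yoon et al.\ \cite[Theorem~3]{yoon} find the limiting principal angles between the sample spiked subspaces of two Gaussian covariance models of fixed rank, and Bao et al.\ \cite{bclq} estimate overlaps between supercritical spike subspaces. Yang and Ma \cite{yangma} bound the joint subspace error of the method of \cite{feng}. Song, Yang and Ma \cite{song} correct the bias caused by leakage of the estimated singular vectors and attain the minimax rate for the joint subspace, with known ranks and strong signals. The exact-rank case of Theorem~\ref{thm:main} is a finite-sample form of the attenuation seen in \cite{yoon,song}, and it is the easy case. Our main work concerns overestimated ranks, where the signal interacts with a bulk of noise singular values.

That bulk follows Wachter's law \cite{wachter}. The function $\Phi$ and the threshold $\lambda_c$ below were found by Bao, Hu, Pan and Zhou \cite{bhpz} for canonical correlation analysis with finitely many spikes; see also \cite{bg,mayang}. In our notation, their model corresponds to estimates that contain the signal subspaces exactly. We show which matrix replaces the population correlations when part of the signal is lost, and we bound the error uniformly over all ranks. Truncation followed by canonical correlation analysis is also used in signal processing \cite{ssrh}. It is known that several views can reveal a signal undetectable in each one, and sharp thresholds for specially designed statistics are studied in \cite{du,ysl}. Corollary~\ref{cor:weak} exhibits this effect for $\wh M$ itself.

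Our proofs adapt several existing ideas. These are Gordon's comparison of random subspaces with cones \cite{gordon}, banded models for Jacobi and spiked ensembles \cite{kn,bv}, linearization \cite{ht}, and eigenvalue counting along a continuous path \cite{bs}.

\section{Model}

\subsection{Notation}
Norms are Euclidean or spectral, and $\sigma_j(A)$ is the $j$th largest singular value of $A$, set to zero beyond the rank. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_+=x\vee0$. A \emph{frame} is a matrix with orthonormal columns, $P_{\Acal}$ is the projection onto $\Acal$, and \emph{uniform} refers to Haar measure. Functions of symmetric matrices act on eigenvalues. For $k\in\{1,2\}$, put $\bar k=3-k$. The letter $C$ and the symbols $O(\cdot)$ and $\lesssim$ stand for absolute constants, except in Appendix~\ref{app:general}.

\subsection{Setup}
We observe $Y_k=X_k+Z_k\in\R^{n\times p_k}$ for $k=1,2$. The signal $X_k$ is non-random with rank $r_k\ge1$, and its column space $\Ucal_k$ has frame $U_k$ and projection $P_k$. Let $\Gamma=U_1^\top U_2$ and $\tau_j=\sigma_j(\Gamma)$. The joint subspace is $\Jcal=\Ucal_1\cap\Ucal_2$, so exactly $\dim\Jcal$ of the $\tau_j$ equal one. The other nonzero $\tau_j$ come from the non-orthogonal individual subspaces and range over $[\tau_{\min},\tau_{\max}]$.

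An estimate $\wh\Ucal_k$ of $\Ucal_k$ has dimension $\wh r_k$ and projection $\wh P_k$. Write $\Delta_k=\wh P_k-P_k$, $M=P_1P_2$ and $\wh M=\wh P_1\wh P_2$. The three intervals of \cite[Theorem~3.1]{stg} come from the bounds
\begin{equation}\label{eq:old}
\tau_j-\varepsilon_1\le\sigma_j(\wh M)\le\tau_j+\varepsilon_2,\qquad
\varepsilon_1=\|P_1(\wh M-M)P_2\|,\quad \varepsilon_2=\|\wh M-M\|.
\end{equation}

\begin{assumption}[Invariance]\label{a:inv}
The estimates $\wh\Ucal_1,\wh\Ucal_2$ are independent, and the law of $\wh\Ucal_k$ is invariant under every orthogonal map that fixes $\Ucal_k$ pointwise.
\end{assumption}

This holds if $Z_1,Z_2$ are independent, their laws are invariant under left multiplication by orthogonal matrices, and $\wh\Ucal_k$ is an equivariant function of $Y_k$. For instance, the rows of $Z_k$ may be independent $N(0,\Sigma_k)$ with arbitrary $\Sigma_k$, and $\wh\Ucal_k$ may come from a truncated SVD whose rank is any function of the singular values.

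\section{Locating the Spectrum of the Product of Projections}

\subsection{The predicted spectrum}\label{sec:pred}
We summarize each estimate by the signal it retains and by its excess rank:
\[
W_k=U_k^\top\wh P_kU_k,\qquad q_k=\frac{(\wh r_k-r_k)_+}{n}=\sin^2\alpha_k,\qquad D_k=\frac{W_k-q_kI}{1-q_k},
\]
with $\alpha_k\in[0,\pi/2)$. Thus $D_k=I$ if the estimate contains the signal, and $D_k\approx0$ if it is a random guess. If $\wh r_1+\wh r_2>n$, the estimates intersect whatever the signal. We therefore consider $\wh r_1+\wh r_2\le n$, in which case $\alpha_1+\alpha_2<\pi/2$. Define
\[
s_+=\sin(\alpha_1+\alpha_2),\qquad \lambda_c=\tan\alpha_1\tan\alpha_2,
\]
\[
\Phi(\lambda)=\left[\frac{\{q_1+(1-q_1)\lambda\}\{q_2+(1-q_2)\lambda\}}{\lambda}\right]^{1/2}\quad(\lambda>\lambda_c),\qquad \Phi(\lambda)=s_+\quad(\lambda\le\lambda_c).
\]
The function $\Phi$ is continuous, and strictly increasing above $\lambda_c$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the real eigenvalues of $D_1\Gamma D_2\Gamma^\top$ that exceed $\lambda_c$, repeated according to geometric multiplicity. Then $K\le\rank\Gamma$. The predicted singular values are
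\begin{equation}\label{eq:sj}
s_j=\Phi(\lambda_j)\quad(j\le K),\qquad s_j=s_+\quad(j>K).
\end{equation}
They lie in $[0,1]$ by Lemma~\ref{lem:chain}. When $D_1,D_2\succeq0$, the definition reads $s_j=\Phi\{\sigma_j^2(D_1^{1/2}\Gamma D_2^{1/2})\}$.

\subsection{Finite-sample analysis}\label{sec:finite}
We measure error in terms of angles, which is stronger than measuring it in terms of singular values, especially near one. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Sharp spectrum of the product of projections]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumption~\ref{a:inv} holds, let $d$ be an integer with $r_1+r_2\le d\le n/C$, and put
\[
\eta=C\,(\|\Delta_1\|\vee\|\Delta_2\|)\,(d/n)^{1/2}.
\]
With probability at least $1-Ce^{-d}$, the following hold whenever $\wh r_1+\wh r_2\le n$:
\begin{enumerate}
\item for every $j\ge1$, $\ |\arccos\{\sigma_j(\wh M)\vee s_+\}-\arccos s_j|\le\eta$;
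\item for every $j\le d\wedge nq_1\wedge nq_2$, $\ |\arccos\sigma_j(\wh M)-\arccos s_j|\le\eta$.
\end{enumerate}
\end{theorem}

Part (1) locates every singular value above the noise edge $s_+$ and bounds all the others. Part (2) shows that the edge is attained. If neither rank is overestimated, then $s_+=0$ and part (1) locates the whole spectrum, with $s_j=\sigma_j(W_1^{1/2}\Gamma W_2^{1/2})$. Since $\|\Delta_k\|\le1$, the error vanishes whenever $r_1+r_2=o(n)$, even if both estimates are inconsistent.

\begin{corollary}[Three clusters]\label{cor:clusters}
Suppose the conclusions of Theorem~\ref{thm:main} hold and $D_1,D_2\succeq0$. Let $\rho_-$ be the product of the smallest eigenvalues of $D_1$ and $D_2$, and $\rho_+$ the product of the largest. Then the values $\sigma_j(\wh M)\vee s_+$ lie in
\begin{enumerate}
\item $[\Phi(\rho_-)-\eta,\ \Phi(\rho_+)+\eta]$ for $j\le\dim\Jcal$;
\item $[\Phi(\rho_-\tau_{\min}^2)-\eta,\ \Phi(\rho_+\tau_{\max}^2)+\eta]$ for $\dim\Jcal<j\le\rank\Gamma$;
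\item $[s_+,\ s_++\eta]$ for $j>\rank\Gamma$, and this does not require $D_k\succeq0$.
\end{enumerate}
\end{corollary}

This follows from $\rho_-\tau_j^2\le\sigma_j^2(D_1^{1/2}\Gamma D_2^{1/2})\le\rho_+\tau_j^2$ and $K\le\rank\Gamma$. The noise cutoff of \cite{stg} is $s_+$ computed with $\wh r_k/n$ in place of $q_k$, a change of order $(d/n)^{1/2}$. So the cutoff is valid to this order for every signal. By part (2) of the theorem, it is also tight to this order once both excess ranks exceed $\rank\Gamma$.

If $W_k=w_kI$ with $w_k\ge q_k$, the predicted joint values exceed all the others exactly when
\[
(w_1-q_1)(w_2-q_2)>\{q_1(1-q_1)q_2(1-q_2)\}^{1/2},
\]
for every $\tau_{\max}<1$. In contrast, separation through \eqref{eq:old} needs $\varepsilon_1+\varepsilon_2<1-\tau_{\max}$. Take $w_k=1$, $q_k=0.1$ and $n$ large. Then $\varepsilon_2\ge\sigma_{\rank\Gamma+1}(\wh M)\approx0.6$, so \eqref{eq:old} cannot certify separation when $\tau_{\max}>0.4$.

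The order of $\eta$ is optimal. Let both signals have rank one with $U_1\perp U_2$. Take $\wh\Ucal_2=\Ucal_2$, and let $\wh\Ucal_1$ be spanned by $(1-\delta^2)^{1/2}U_1+\delta h$, where $h$ is a uniform unit vector in $\Ucal_1^\perp$. Then $\Gamma,W_k,q_k$ are non-random, $\|\Delta_1\|=\delta$ and $\sigma_1(\wh M)=\delta|h^\top U_2|$. This value is below $2\delta n^{-1/2}$ with probability at least $1/2$. For large $d$, it exceeds a constant multiple of $\delta(d/n)^{1/2}$ with probability at least $e^{-d/2}$. If instead $h$ may be chosen adversarially, $\sigma_1(\wh M)$ can be anywhere in $[0,\delta]$. Thus the factor $(d/n)^{1/2}$ has no deterministic counterpart.

\subsection{Limits under general noise}
For the truncated SVD we can compute $W_k$ and drop Assumption~\ref{a:inv}. Let $H_k=Y_kY_k^\top$.

\begin{assumption}[General noise]\label{a:noise}
As $n\to\infty$, $n/p_k\to\beta_k\in(0,\infty)$. The signals have SVDs $X_k=U_k\Theta_kV_k^\top$, with $\Theta_k=\diag(\theta_{k1},\dots,\theta_{kr_k})$ and $\Gamma$ fixed. The matrices $Z_1,Z_2$ are independent. The entries of $p_k^{1/2}Z_k$ are independent draws from a fixed law with mean zero, variance one and finite fourth moment.
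\end{assumption}

For $\beta,\theta,t>0$, put $x_\pm=(1\pm\beta^{1/2})^2$ and $x_\theta=(1+\theta^2)(1+\beta/\theta^2)$. Let $f_\beta(x)=\{(x_+-x)(x-x_-)\}_+^{1/2}/(2\pi\beta x)$ be the Marchenko--Pastur density, and define
\begin{equation}\label{eq:w}
q_\beta(t)=\int_t^\infty f_\beta(x)\,dx,\qquad
w_\beta(\theta,t)=\int_t^\infty\frac{\beta(1+\theta^2)}{\theta^2(x_\theta-x)}f_\beta(x)\,dx+\frac{(\theta^4-\beta)_+}{\theta^2(\theta^2+\beta)}\,1(x_\theta>t).
\end{equation}

\begin{assumption}[Truncation level]\label{a:level}
There are constants $t_k>0$ such that, for every $\delta>0$ and with probability tending to one, $1(H_k>t_k+\delta)\preceq\wh P_k\preceq1(H_k>t_k-\delta)$. Each function $w_{\beta_k}(\theta_{ki},\cdot)$ is continuous at $t_k$, and $q_{\beta_1}(t_1)+q_{\beta_2}(t_2)<1$.
\end{assumption}

The first condition covers any convergent hard threshold, such as that of \cite{gd}. It also covers ranks proportional to $n$, and any ranks with $r_k\le\wh r_k=o(n)$, for which $t_k=x_+$.

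\begin{theorem}[Universal limits]\label{thm:general}
Under Assumptions~\ref{a:noise} and \ref{a:level}, define $s_+$ and $s_j$ as in \S~\ref{sec:pred} from
\[
q_k=q_{\beta_k}(t_k),\qquad W_k=\diag\{w_{\beta_k}(\theta_{ki},t_k):1\le i\le r_k\}.
\]
Then $\sigma_j(\wh M)\vee s_+\to s_j$ in probability for each fixed $j$. If $q_1,q_2$ are both positive or both zero, then $\sigma_j(\wh M)\to s_j$ in probability.
\end{theorem}

For example, let $\beta_k=1$ and $\theta_{ki}=2$, with exact ranks and $\Jcal\ne\{0\}$. Then $\sigma_j(\wh M)\to3\tau_j/4$, so the three clusters separate at every angle. However, $\varepsilon_2\ge\varepsilon_1\ge1-\sigma_1(\wh M)\to1/4$, so the intervals \eqref{eq:old} overlap whenever the individual subspaces make an angle below $60^\circ$.

\begin{corollary}[Overestimation reveals weak signals]\label{cor:weak}
Let $r_1=r_2=1$ and $\Gamma\ne0$ in Assumption~\ref{a:noise}. For every $\beta_1,\beta_2$, there are strengths $\theta_{k1}<\beta_k^{1/4}$ and levels $t_k$ for which $\sigma_1(\wh M)-\sigma_2(\wh M)$ has a positive limit. For the same strengths, $\|\wh M\|\to0$ in probability under every truncation with $1\le\wh r_k=o(n)$.
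\end{corollary}

Both results are proved in Appendix~\ref{app:general}.

\section{Conclusion}
The leading spectrum of the product of projections is governed by one small matrix, $D_1\Gamma D_2\Gamma^\top$, and one scalar map. This description has optimal finite-sample accuracy under invariant noise, and it remains correct in the limit for the truncated SVD under general noise.

Some questions remain. Like $\varepsilon_1$ and $\varepsilon_2$, the matrices $W_k$ are unobserved and must be estimated in practice. Theorem~\ref{thm:general} gives no rate, and we have not treated singular vectors or more than two views.

\begin{thebibliography}{99}
\bibitem{bs} Z. Bai and J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.}, 1999.
\bibitem{bclq} Z. Bao, K. M. Cheong, Y. Li and J. Qiu. Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169, 2026.
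\bibitem{bhpz} Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Ann. Statist.}, 2019.
\bibitem{bgn} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 2012.
\bibitem{bv} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices II. \emph{Ann. Probab.}, 2016.
\bibitem{bvh} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.}, 2024. arXiv:2201.05142.
\bibitem{bg} A. Bykhovskaya and V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393, 2023.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
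\bibitem{du} H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.
\bibitem{feng} Q. Feng, M. Jiang, J. Hannig and J. S. Marron. Angle-based joint and individual variation explained. \emph{J. Multivariate Anal.}, 2018.
\bibitem{gd} M. Gavish and D. L. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.}, 2005.
\bibitem{kn} R. Killip and I. Nenciu. Matrix models for circular ensembles. \emph{Int. Math. Res. Not.}, 2004.
\bibitem{lock} E. F. Lock, K. A. Hoadley, J. S. Marron and A. B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. \emph{Ann. Appl. Stat.}, 2013.
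\bibitem{mayang} Z. Ma and F. Yang. Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. arXiv:2102.03297, 2021.
\bibitem{noiry} N. Noiry. Spectral measures of spiked random matrices. \emph{J. Theoret. Probab.}, 2021.
\bibitem{stg} R. Sergazinov, A. Taeb and I. Gaynanova. A spectral method for multi-view subspace learning using the product of projections. arXiv:2410.19125, 2024.
\bibitem{song} X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.
\bibitem{ssrh} Y. Song, P. J. Schreier, D. Ram\'irez and T. Hasija. Canonical correlation analysis of high-dimensional data with very small sample support. \emph{Signal Process.}, 2016.
\bibitem{toh} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. COLT}, 2015.
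\bibitem{wachter} K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.}, 1980.
\bibitem{ysl} X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
\bibitem{yangma} Y. Yang and C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
\bibitem{ybk} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields}, 1988.
\bibitem{yoon} C. Yoon, M. Kim, S. Jung and J. Ahn. Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123, 2026.
\end{thebibliography}

\appendix
\section{Technical details}

Theorem~\ref{thm:main} is proved by comparing the estimates with a deterministic pair of subspaces, called a chain, whose leading singular values approach the $s_j$. Test vectors from the chain bound $\sigma_j(\wh M)$ from below. Replacing the excess directions by cones bounds it from above.

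\subsection{Random subspaces}
Put $\epsilon=(d/n)^{1/2}$, which is at most a small absolute constant. We write $\xi\prec\epsilon$ if $\pr\{\xi>C(t/n)^{1/2}\}\le Ce^{-t}$ for all $t\ge d$. For subspaces $\Acal,\Bcal$, let
\[
g_j(\Acal,\Bcal)=\{1-\sigma_j(P_\Acal P_\Bcal)\}^{1/2}.
\]
The map $\phi\mapsto(1-\cos\phi)^{1/2}$ is bi-Lipschitz on $[0,\pi/2]$, so we may work with $g_j$ in place of angles. For a pair $x=(x_1,x_2)$, write $\|x\|^2=\|x_1\|^2+\|x_2\|^2$. By the Courant--Fischer theorem, for $j\le\dim\Acal\wedge\dim\Bcal$,
\begin{equation}\label{eq:cf}
g_j(\Acal,\Bcal)=\min_{\Scal\subset\Acal\times\Bcal,\ \dim\Scal=j}\ \max_{x\in\Scal,\ \|x\|=1}\|x_1-x_2\|.
\end{equation}
Call two subspaces \emph{$\delta$-close} if they have frames that differ by at most $\delta$ in norm. By \eqref{eq:cf}, replacing a subspace by a $\delta$-close one changes each $g_j$ by at most $\delta$.

\begin{lemma}\label{lem:haar}
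Let $\Ecal\subset\R^n$ have dimension $N\ge n/2$. Let $F$ be a frame in $\Ecal$ with $d'=O(d)$ columns, and let $\Qcal\subset\Ecal$ have dimension $m$.
\begin{enumerate}
\item[(a)] If $F$ and $\Qcal$ are independent and one of them is uniform in $\Ecal$, then
\[
\big\|\arcsin\{(F^\top P_\Qcal F)^{1/2}\}-\arcsin\{(m/N)^{1/2}\}I\big\|\prec\epsilon.
\]
In particular, $\|P_\Qcal F\|\prec\epsilon$ when $m=O(d)$.
\item[(b)] Suppose $d'\le m\le N-d'$, and put $A=\arcsin\{(F^\top P_\Qcal F)^{1/2}\}$. Then
\[
\Qcal=\col(F\sin A+F'\cos A)\oplus\Qcal'
\]
for a frame $F'$ in $\Ecal\ominus\col F$ and a subspace $\Qcal'\subset\Ecal\ominus\col[F,F']$. If the law of $\Qcal$ is invariant under the orthogonal maps of $\Ecal$ that fix $F$, we may take $F'$ uniform given $A$, and $\Qcal'$ uniform given $(A,F')$.
\item[(c)] If $\|P_\Qcal F\|<1$, there is an orthogonal $R$, equal to the identity on $(\Qcal+\col F)^\perp$, such that $RF$ is the polar factor of $(I-P_\Qcal)F$ and $\|R-I\|\le2\|P_\Qcal F\|$.
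\end{enumerate}
\end{lemma}

\begin{proof}
(a) By invariance, we may take $\Qcal$ fixed and $\col F=\col G$, where $G$ is standard Gaussian in $\Ecal$. Each eigenvalue of $\arcsin\{(F^\top P_\Qcal F)^{1/2}\}$ is the polar angle of the point $(\|(I-P_\Qcal)Gv\|,\|P_\Qcal Gv\|)$ for some unit vector $v$. With probability at least $1-4e^{-t}$, for all unit $v$, these coordinates are within $d'^{1/2}+(2t)^{1/2}$ of $(N-m)^{1/2}$ and $m^{1/2}$ \cite[Theorem~II.13]{ds}. The latter point has norm $N^{1/2}$, which gives the claim.

(b) This is the cosine--sine decomposition. Choose the columns $f_i$ of $F$ so that $F^\top P_\Qcal F=\diag(w_i)$. For $0<w_i<1$, take $f_i'=(P_\Qcal f_i-w_if_i)/\{w_i(1-w_i)\}^{1/2}$. For $w_i=0$ and $w_i=1$, take orthonormal $f_i'\perp\col F$ in $\Qcal$ and in $\Ecal\ominus\Qcal$, respectively. The bounds on $m$ leave room for these. For the last claim, apply to the decomposition an independent uniform orthogonal map that fixes $F$.

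(c) Rotate each principal vector of $\col F$ within its principal plane until it is orthogonal to $\Qcal$. These planes are mutually orthogonal, and the angles of rotation are at most $\arcsin\|P_\Qcal F\|$.
\end{proof}

\begin{lemma}\label{lem:gordon}
Let $\Qcal$ be a uniform $m$-dimensional subspace of $\R^N$, where $0<m<N$ and $N\ge n/2$. Let $\Kcal$ be the closed circular cone with a uniform axis and half-angle $\arcsin\{(m/N)^{1/2}\}+C\epsilon$. For every compact $T\subset\R^N$,
\[
\pr(T\cap\Qcal\ne\emptyset)\le2\pr(T\cap\Kcal\ne\emptyset)+Ce^{-2d}.
\]
\end{lemma}

\begin{proof}
We use Gordon's min--max inequality \cite{gordon}, in the form of \cite[Theorem~3]{toh}. Let $G$ be a standard Gaussian matrix and $\gamma,\gamma'$ independent standard Gaussian vectors. Let $i$ range over a compact index set, with $z_i$ and $y_i$ continuous in $i$. Then for every real $\delta$,
\[
\pr\Big\{\min_i\max_{\|u\|=1}u^\top(Gz_i-y_i)<\delta\Big\}\le
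2\pr\Big[\min_i\max_{\|u\|=1}\{u^\top(\|z_i\|\gamma-y_i)+\gamma'^\top z_i\}\le\delta\Big].
\]
The underlying comparison of covariances does not require the $z_i$ to be distinct. We let $\delta\downarrow0$.

If $m\ge N/2$, write $\Qcal=\ker G$, and take $z_i\in T$ and $y_i=0$. The event on the right implies that $T$ meets the cone with axis $-\gamma'$ and half-angle $\arccos(\|\gamma\|/\|\gamma'\|)$. Here $\gamma\in\R^{N-m}$ and $\gamma'\in\R^N$.

If $m<N/2$, write $\Qcal=\col G$, and let $(z_i,y_i)$ range over $\{\|z\|\le R\}\times T$. The event on the right gives $y\in T$ and $z$ with $\|y-\|z\|\gamma\|\le\|z\|\|\gamma'\|$. Hence $T$ meets the cone with axis $\gamma$ and half-angle $\arcsin(\|\gamma'\|/\|\gamma\|)$. Here $\gamma\in\R^N$ and $\gamma'\in\R^m$. Now let $R\to\infty$.

In each case, with probability at least $1-Ce^{-2d}$, the ratio of norms is within $O(\epsilon)$ of $\{(m/N)\wedge(1-m/N)\}^{1/2}\le2^{-1/2}$. The half-angle is then $\arcsin\{(m/N)^{1/2}\}+O(\epsilon)$.
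\end{proof}

\subsection{A deterministic model}
In this subsection, $0\preceq W_k\preceq I$ and $\alpha_k\ge0$ are arbitrary, subject to $\alpha_1+\alpha_2<\pi/2$. Fix an $n\times d$ frame $V$ whose span contains $\Ucal_1+\Ucal_2$, and define
\[
\widetilde W_k=q_kI+V^\top U_k(W_k-q_kI)U_k^\top V,\qquad A_k=\arcsin(\widetilde W_k^{1/2}).
\]
Put $a=\cos\alpha_1\sin\alpha_2$ and $b=\sin\alpha_1\cos\alpha_2$, so that $s_+=a+b$.

Suppose for now that $\alpha_1,\alpha_2>0$. For $s\ge s_+$, define $\varrho\in(0,1]$ and $\zeta=\varrho\lambda_c<1$ by
\begin{equation}\label{eq:zeta}
s^2=s_+^2+ab(1-\varrho)^2/\varrho=\zeta^{-1}\prod_k\{q_k+(1-q_k)\zeta\}.
\end{equation}
Then $\zeta$ decreases in $s$. The middle expression is unchanged by $\varrho\mapsto1/\varrho$, so $s=\Phi(\lambda_c^2/\zeta)$. Let $\kappa_{\bar k}=\{q_k+(1-q_k)\zeta\}/s$. Then
\begin{equation}\label{eq:kappa}
\kappa_1\kappa_2=\zeta,\qquad(1-q_k)\kappa_k+q_k/\kappa_{\bar k}=s.
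\end{equation}
For $c=(c_1,c_2)\in\R^{2d}$, define the quadratic form
\[
Q_s(c)=2\langle(\sin A_1)c_1,(\sin A_2)c_2\rangle+\sum_k\kappa_k\|(\cos A_k)c_k\|^2-s\|c\|^2 .
\]

\begin{lemma}\label{lem:form}
Let $\alpha_1,\alpha_2>0$. The form $Q_{s_j}$ has at most $j-1$ positive eigenvalues. If $j\le K$, it has at least $j$ nonnegative eigenvalues.
\end{lemma}

\begin{proof}
The quantity $\kappa_k^2=\{q_{\bar k}+(1-q_{\bar k})\zeta\}\,\zeta/\{q_k+(1-q_k)\zeta\}$ increases in $\zeta$, so it decreases in $s$. Hence each ordered eigenvalue of $Q_s$ is continuous and strictly decreasing in $s$, and tends to $-\infty$. It therefore suffices to show that, for $s>s_+$, $\dim\ker Q_s$ is the geometric multiplicity of $\lambda_c^2/\zeta$ in $D_1\Gamma D_2\Gamma^\top$.

Let $S_k=\sin A_k$ and
\[
N_k=sI-\kappa_k(I-\widetilde W_k)=\kappa_{\bar k}^{-1}\{q_kI+\zeta(\widetilde W_k-q_kI)\}\succ0.
\]
The kernel equations are $N_kc_k=S_kS_{\bar k}c_{\bar k}$. The substitution $v_k=S_kc_k$ maps the kernel bijectively onto the solutions of $N_kv_k=\widetilde W_kv_{\bar k}$, with inverse $c_k=N_k^{-1}S_kv_{\bar k}$. The further substitution $z_k=v_k-\kappa_{\bar k}v_{\bar k}$ is invertible because $\zeta<1$. It turns these equations into
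\[
q_kz_k=\kappa_{\bar k}(\widetilde W_k-q_kI)z_{\bar k}\qquad(k=1,2).
\]
Eliminating $z_2$ leaves $V^\top U_1D_1\Gamma D_2U_2^\top Vz_1=(\lambda_c^2/\zeta)z_1$. Finally, cyclically permuting the factors of a product preserves its nonzero eigenvalues and their geometric multiplicities.
\end{proof}

Given mutually orthogonal frames $V$ and $F_{k,l}$ $(k=1,2;\ l\ge1)$, each with $d$ columns, define
\[
B_{k,0}=V\sin A_k+F_{k,1}\cos A_k,\qquad B_{k,l}=F_{\bar k,l}\sin\alpha_k+F_{k,l+1}\cos\alpha_k\quad(l\ge1).
\]
For fixed $k$, these are mutually orthogonal frames.

\begin{lemma}\label{lem:cone}
Let $\alpha_1,\alpha_2>0$ and $s\ge s_+$. Suppose $\col V$, $\col F_{1,1}$, $\col F_{2,1}$, $\Hcal_1$ and $\Hcal_2$ are mutually orthogonal subspaces. Let $x_k=B_{k,0}c_k+y_k$, where $y_k\perp\col[V,F_{k,1}]$ and $\|y_k-P_{\Hcal_k}y_k\|\le\|y_k\|\sin\alpha_k$. Then
\[
2\langle x_1,x_2\rangle-s\|x\|^2\le Q_s(c).
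\]
\end{lemma}

\begin{proof}
Let $\mathcal G_k=\col F_{k,1}\oplus\Hcal_k$. Write $x_k=V(\sin A_k)c_k+u_k+z_k$, with
\[
u_k=F_{k,1}(\cos A_k)c_k+P_{\Hcal_k}y_k\in\mathcal G_k,\qquad z_k=y_k-P_{\Hcal_k}y_k\perp\mathcal G_k.
\]
Split $z_k=z_k'+z_k''$, with $z_k'\in\mathcal G_{\bar k}$ and $z_k''\perp\mathcal G_1+\mathcal G_2$. Since $\kappa_1\kappa_2\le1$,
\[
2\langle u_1+z_1,u_2+z_2\rangle=2\langle u_1,z_2'\rangle+2\langle u_2,z_1'\rangle+2\langle z_1'',z_2''\rangle
\le\sum_k\big(\kappa_k\|u_k\|^2+\kappa_{\bar k}^{-1}\|z_k\|^2\big).
\]
Since $\kappa_k\le1/\kappa_{\bar k}$ and $\|z_k\|^2\le q_k\|y_k\|^2$, \eqref{eq:kappa} gives $\kappa_k\|P_{\Hcal_k}y_k\|^2+\kappa_{\bar k}^{-1}\|z_k\|^2\le s\|y_k\|^2$. The result follows from $\|x_k\|^2=\|c_k\|^2+\|y_k\|^2$.
\end{proof}

For even $L\ge4$, the \emph{chain} is the pair $\Ccal_k=\bigoplus_{l=0}^{2L}\col B_{k,l}$, realized in any Euclidean space that is large enough. We write its elements as $x_k=\sum_lB_{k,l}c_{k,l}$, with $c_{k,l}=0$ for $l>2L$. We now allow $\alpha_k=0$ again.

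\begin{lemma}\label{lem:chain}
For $j\le d$, we have $s_j\le1$ and
\begin{equation}\label{eq:chain}
0\le g_j(\Ccal_1,\Ccal_2)-(1-s_j)^{1/2}\le C(\alpha_1\wedge\alpha_2)/L.
\end{equation}
If $\alpha_1,\alpha_2>0$, the upper bound is achieved in \eqref{eq:cf} by a subspace $\Scal_j$ with the following property. There are weights $\pi_l\ge0$ with $\sum_{l\ge1}\pi_l\le2$ such that
\begin{equation}\label{eq:weights}
\|c_{1,l}\|^2+\|c_{2,l}\|^2\le\pi_l\|x\|^2\qquad(x\in\Scal_j,\ l\ge1).
\end{equation}
Moreover, $(1-s_j)^{1/2}$ is continuous in $(W_1,W_2,\alpha_1,\alpha_2)$, and $1$-Lipschitz in each $\alpha_k$.
\end{lemma}

\begin{proof}
By symmetry, let $\alpha_1\le\alpha_2$.

\textbf{The case $\alpha_1=0$.} In the frame $[B_{1,0},\dots,B_{1,2L}]$, the compression of $P_{\Ccal_2}$ to $\Ccal_1$ is block diagonal. Its first block is $q_2I+\sin A_1(\widetilde W_2-q_2I)\sin A_1$, its last block is zero, and the others are $q_2I_d$. The second summand of the first block has the same nonzero eigenvalues as $(1-q_2)D_1\Gamma D_2\Gamma^\top$. Since $\lambda_c=0$ and $\Phi(\lambda)^2=q_2+(1-q_2)\lambda_+$, where $\lambda_+=\lambda\vee0$, we get $\sigma_j(P_{\Ccal_1}P_{\Ccal_2})=s_j$ for $j\le d$.

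From now on, let $\alpha_1>0$ and $s=s_j$.

\textbf{Upper bound on the singular values.} Lemma~\ref{lem:cone} applies to all of $\Ccal_1\times\Ccal_2$, with $\Hcal_k=\bigoplus_{l\ge2}\col F_{k,l}$. By Lemma~\ref{lem:form}, $2\langle x_1,x_2\rangle\le s\|x\|^2$ on a subspace of codimension at most $j-1$. So $\sigma_j(P_{\Ccal_1}P_{\Ccal_2})\le s$.

\textbf{Test vectors for $j\le K$.} Completing the square in each block and using \eqref{eq:kappa} gives
\begin{equation}\label{eq:square}
2\langle x_1,x_2\rangle-s\|x\|^2=Q_s(c_{1,0},c_{2,0})-\sum_k\sum_{l\ge1}\kappa_k^{-1}\|(\sin\alpha_{\bar k})c_{\bar k,l}-\kappa_k(\cos\alpha_k)c_{k,l-1}\|^2,
\end{equation}
where $\cos\alpha_k$ is read as $\cos A_k$ when $l=1$. Let $(\psi_{1,0},\psi_{2,0})$ range over a $j$-dimensional subspace on which $Q_s\ge0$. With the same convention, define $\psi_{k,l}$ by
\[
(\sin\alpha_{\bar k})\psi_{\bar k,l}=\kappa_k(\cos\alpha_k)\psi_{k,l-1}.
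\]
Then $\psi_{k,l+2}=\varrho\psi_{k,l}$ for $l\ge1$. Put $f(l)=1\wedge(2-l/L)_+$, and let $\Scal_j$ consist of the vectors with
\[
c_{1,l}=f(l)\psi_{1,l},\qquad c_{2,l}=f(l-1)\psi_{2,l}.
\]
In \eqref{eq:square}, the terms with $k=1$ vanish. A term with $k=2$ vanishes unless $L<l\le2L+1$, in which case it equals $\{f(l)-f(l-2)\}^2\,b\,\|\psi_{1,l}\|\|\psi_{2,l-1}\|$. With $\omega_l=\|\psi_{1,l}\|^2+\|\psi_{2,l}\|^2$, the double sum is therefore at most
\[
\frac{2b}{L^2}\sum_{l=L}^{2L+1}\omega_l\le\frac{2b\varrho^2}{L^2}\sum_{l=1}^{2L}\omega_l\le\frac{4b\varrho^2}{L^2}\sum_{l=1}^{L}\omega_l\le\frac{4b\varrho}{L^2}\|x\|^2 .
\]

\textbf{Test vectors for $j>K$.} Here $s=s_+$ and $\varrho=1$. Let $v$ range over a $j$-dimensional subspace of $\R^d$. Set $c_{1,2i-1}=c_{2,2i}=v\sin\{\pi i/(L+1)\}$ for $1\le i\le L$, and set the other coefficients to zero. Then $2\langle x_1,x_2\rangle=[a+b\cos\{\pi/(L+1)\}]\|x\|^2$.

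\textbf{Conclusion.} In both cases,
\begin{equation}\label{eq:test}
\|x_1-x_2\|^2\le(1-s+C\varrho b/L^2)\|x\|^2\qquad(x\in\Scal_j).
\end{equation}
Letting $L\to\infty$ shows that $s\le1$. Also, for each parity of $k+l$, the coefficients $c_{k,l}$ with $l\ge1$ are fixed scalar multiples of a single vector. Normalizing the squared scalars within each parity class gives \eqref{eq:weights}.

By \eqref{eq:zeta} and $s+s_+\ge a$, we have $\varrho(s-s_+)\le b$. Moreover,
\[
\cos\alpha_2\le\alpha_1+\arccos s_+\le\alpha_1+2(1-s)^{1/2}+2(s-s_+)^{1/2}.
\]
Hence $\varrho b\le\alpha_1\{\alpha_1+2(1-s)^{1/2}+2(\varrho b)^{1/2}\}$, and so $\varrho b\lesssim\alpha_1^2+\alpha_1(1-s)^{1/2}$. Substituting this into \eqref{eq:test} proves \eqref{eq:chain}.

Finally, the frame $[B_{k,0},\dots,B_{k,2L}]$ is continuous in $(W_k,\alpha_k)$ uniformly in $L$, and $1$-Lipschitz in $\alpha_k$. The last claim follows from \eqref{eq:cf} and \eqref{eq:chain} as $L\to\infty$.
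\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The statistics $(\wh r_k,W_k)$ are unchanged by the maps in Assumption~\ref{a:inv}, so the assumption survives conditioning on them. We therefore treat them as fixed, with $\wh r_1+\wh r_2\le n$. We begin with the case of large excess ranks.

\begin{lemma}\label{lem:large}
If $nq_1,nq_2\ge400d$, then with probability at least $1-Ce^{-d}$,
\[
\max_{j\le d}|g_j(\wh\Ucal_1,\wh\Ucal_2)-(1-s_j)^{1/2}|\le C\epsilon.
\]
\end{lemma}

\begin{proof}
Let $q_1\le q_2$ and $L=2\lceil q_1^{1/2}/\epsilon\rceil$. Then $\alpha_1/L\lesssim\epsilon$ and $(2L+2)d\le nq_1/4$. In each use of Lemma~\ref{lem:haar}(b) below for view $k$, the numbers $m$ and $N-m$ are within $(2L+2)d$ of $nq_k$ and $n(1-q_k)$. Both of these are at least $nq_1$. So the dimension conditions of that lemma hold, and
\begin{equation}\label{eq:drift}
|\arcsin\{(m/N)^{1/2}\}-\alpha_k|\lesssim Ld/(nq_1^{1/2})\lesssim\epsilon.
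\end{equation}

\textbf{A common frame.} Let $[U_k,U_k']$ be a frame of $\col V$. Apply Lemma~\ref{lem:haar}(b) to $\wh\Ucal_k$ with $F=U_k$. By parts (a) and (c), an orthogonal map $R$ that fixes $U_k$, with $\|R-I\|\prec\epsilon$, makes the resulting frame $F'$ orthogonal to $U_k'$. The frame $RF'$ is uniform in $(\col V)^\perp$. Given $F'$, the subspace $R\Qcal'$ is uniform in $(\col[U_k,RF'])^\perp$. Apply part (b) to $R\Qcal'$ with $F=U_k'$, and replace the resulting angle matrix by $\alpha_kI$. By part (a) and \eqref{eq:drift}, this is a change $\prec\epsilon$.

After a change of basis in $\col V$, we find that $\wh\Ucal_k$ is $\xi$-close, with $\xi\prec\epsilon$, to
\[
\col(V\sin A_k+F_k'\cos A_k)\oplus\Qcal_k'.
\]
Here $F_k'$ is a uniform frame in $\Ecal_0=(\col V)^\perp$, and $\Qcal_k'$ is uniform in $\Ecal_0\ominus\col F_k'$. The two views remain independent.

\textbf{Building the chain.} We proceed in stages $l=1,\dots,2L+1$. Let $\Ecal_{l-1}$ be the orthogonal complement of $V$ and of the frames $F_{k,i}$ with $i<l$. Stage $l$ starts from two pairs $(F_k',\Qcal_k')$ that are independent given the past. The frame $F_k'$ is uniform in $\Ecal_{l-1}$, and $\Qcal_k'$ is uniform in $\Ecal_{l-1}\ominus\col F_k'$ with dimension $\wh r_k-ld$.

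Let $R_l$ be the map from Lemma~\ref{lem:haar}(c) that makes $F_2'$ orthogonal to $F_1'$, and put
\[
F_{1,l}=F_1',\qquad F_{2,l}=R_lF_2',\qquad\Qcal_{1,l}=\Qcal_1',\qquad\Qcal_{2,l}=R_l\Qcal_2'.
\]
Then $R_l$ acts only on $\col[F_{1,l},F_{2,l}]$, and $\|R_l-I\|\prec\epsilon$. Given the past and these frames, the $\Qcal_{k,l}$ are independent and uniform in $\col F_{\bar k,l}\oplus\Ecal_l$. If $l\le2L$, apply Lemma~\ref{lem:haar}(b) to $\Qcal_{k,l}$ with $F=F_{\bar k,l}$. This yields the pairs for the next stage, and angle matrices $A_{k,l}$ with $\|A_{k,l}-\alpha_kI\|\prec\epsilon$.

Let $\Bcal_k=\col B_{k,0}\oplus\Qcal_{k,1}$. With probability at least $1-Ce^{-d}$, it is $O(\epsilon)$-close to $\wh\Ucal_k$. So it suffices to bound $g_j(\Bcal_1,\Bcal_2)$.

\textbf{Upper bound on $g_j$.} Put $\wh B_{k,0}=B_{k,0}$ and $\wh B_{k,l}=F_{\bar k,l}\sin A_{k,l}+F_{k,l+1}\cos A_{k,l}$. Let $R_*=R_{2L+1}\cdots R_2$. By construction, $\col\wh B_{1,l}\subset\Bcal_1$ and $\col\wh B_{2,l}\subset R_*\Bcal_2$ for $l\le2L$. For $x\in\Scal_j$, set
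\[
\wh x_1=\sum_l\wh B_{1,l}c_{1,l},\qquad\wh x_2=R_*^\top\sum_l\wh B_{2,l}c_{2,l}.
\]
This is a linear isometry from $\Scal_j$ into $\Bcal_1\times\Bcal_2$. The maps $R_l$ act on mutually orthogonal blocks, and for fixed $k$ the differences $\wh B_{k,l}-B_{k,l}$ have mutually orthogonal ranges. So \eqref{eq:weights} gives
\[
\|\wh x-x\|^2\lesssim\|x\|^2\sum_{l=1}^{2L}\pi_l\xi_l^2,\qquad
\xi_l=\sum_k\|A_{k,l}-\alpha_kI\|+\|R_l-I\|+\|R_{l+1}-I\|.
\]
Since $\xi_l\prec\epsilon$, we have $E\exp(n\xi_l^2/C)\le Ce^d$. The weights are non-random. Jensen's and Markov's inequalities then give $\sum_l\pi_l\xi_l^2\lesssim\epsilon^2$ with probability at least $1-Ce^{-2d}$. On this event, \eqref{eq:cf} and Lemma~\ref{lem:chain} yield $g_j(\Bcal_1,\Bcal_2)\le(1-s_j)^{1/2}+C\epsilon$.

\textbf{Lower bound on $g_j$.} Condition on $F_{1,1}$ and $F_{2,1}$. Let $\mathcal N$ be the nonpositive spectral subspace of $Q_{s_j}$, which has codimension at most $j-1$. Let $T$ be the compact set of pairs $y=(y_1,y_2)$, with $y_k\perp\col[V,F_{k,1}]$, for which some $c\in\mathcal N$ satisfies
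\[
\|c\|^2+\|y\|^2=1,\qquad\|(B_{1,0}c_1+y_1)-(B_{2,0}c_2+y_2)\|\le(1-s_j)^{1/2}-C_0\epsilon .
\]
Apply Lemma~\ref{lem:gordon} to $\Qcal_{1,1}$ conditionally on $\Qcal_{2,1}$, and then to $\Qcal_{2,1}$ conditionally on the first cone. This gives
\[
\pr\{T\cap(\Qcal_{1,1}\times\Qcal_{2,1})\ne\emptyset\}\le4\pr\{T\cap(\Kcal_1\times\Kcal_2)\ne\emptyset\}+Ce^{-2d}.
\]
The cone $\Kcal_k\subset\col F_{\bar k,1}\oplus\Ecal_1$ has half-angle $\alpha_k+O(\epsilon)$, and the two axes are independent and uniform.

By Lemma~\ref{lem:haar}(a,c), with probability at least $1-Ce^{-2d}$ the axes are within $O(\epsilon)$ of orthonormal vectors $h_1,h_2\in\Ecal_1$. Each $y_k\in\Kcal_k$ can then be turned towards $h_k$, by an angle $O(\epsilon)$, so that its angle with $h_k$ is at most $\alpha_k$. Apply Lemma~\ref{lem:cone} to the turned vectors, with $\Hcal_k=\col h_k$. It gives $\|x_1-x_2\|\ge(1-s_j)^{1/2}\|x\|$ whenever $c\in\mathcal N$. So for a large absolute $C_0$, the set $T$ misses $\Kcal_1\times\Kcal_2$ on this event.

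Thus, with probability at least $1-Ce^{-2d}$, we have $\|x_1-x_2\|\ge\{(1-s_j)^{1/2}-C_0\epsilon\}\|x\|$ on a subspace of $\Bcal_1\times\Bcal_2$ of codimension at most $j-1$. By \eqref{eq:cf}, $g_j(\Bcal_1,\Bcal_2)\ge(1-s_j)^{1/2}-C_0\epsilon$. A union bound over $j\le d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use a bounded number of events, each of probability at least $1-Ce^{-d}$.

\textbf{Exact ranks.} Suppose $\wh r_k=r_k$ for both views. By Lemma~\ref{lem:haar}(b), $\wh\Ucal_k$ has the frame $U_kW_k^{1/2}+F_k'(I-W_k)^{1/2}$, and $\|(I-W_k)^{1/2}\|=\|\Delta_k\|$. By parts (a) and (c), moving $F_1'$ and $F_2'$ by $O(\epsilon)$ makes them orthogonal to $V$ and to each other. This moves the frame of $\wh\Ucal_k$ by $O(\epsilon\|\Delta_k\|)$. The cross product of the new frames is $W_1^{1/2}\Gamma W_2^{1/2}$, whose singular values are the $s_j$. This proves (1), and (2) is vacuous.

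In every other case $\|\Delta_1\|\vee\|\Delta_2\|=1$, so an error $O(\epsilon)$ suffices. Put $g_+=(1-s_+)^{1/2}$.

\textbf{Part (1).} If $\arccos s_+\le C_1\epsilon$, then both angles in (1) lie in $[0,C_1\epsilon]$ and there is nothing to prove. Otherwise, we pad in turn each view with $nq_k<400d$. That is, we add to $\wh\Ucal_k$ a uniform subspace of $(\wh\Ucal_k+\Ucal_k)^\perp$, so that its dimension becomes $r_k+400d$. Padding preserves $W_k$ and Assumption~\ref{a:inv}, and it changes $\alpha_k$ by $O(\epsilon)$. Each padded dimension $m_k$ satisfies $\arcsin\{(m_k/n)^{1/2}\}\le\alpha_k+O(\epsilon)$, so $m_1+m_2\le n$ if $C_1$ is large. By Lemma~\ref{lem:large} and the Lipschitz property in Lemma~\ref{lem:chain}, the padded pair has $g_j=(1-s_j)^{1/2}+O(\epsilon)$ for $j\le d$.

We claim that each padding changes every $g_j\wedge g_+$ by $O(\epsilon)$. Let $\Acal=\wh\Ucal_k$ be the subspace being padded, so that $\dim\Acal=O(d)$, and let $\Bcal$ be the other subspace. Generate the added frame as the polar factor of $(I-P_{\Acal+\Ucal_k})F$, where $F$ is an independent uniform frame in $\R^n$. Let $F_*$ be the polar factor of $(I-P_{\Acal+P_\Bcal\Acal})F$. By Lemma~\ref{lem:haar}(a,c), both frames are within $O(\epsilon)$ of $F$. By part (a), all angles between $\col F$ and $\Bcal$ equal
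\begin{equation}\label{eq:generic}
\pi/2-\alpha_{\bar k}+O(\epsilon)=\arccos s_++O(\epsilon).
\end{equation}
The compression of $P_\Bcal$ to $\Acal\oplus\col F_*$ is block diagonal. So, up to $O(\epsilon)$, padding only adds angles of the form \eqref{eq:generic}. This proves the claim.

Since $(1-s_j)^{1/2}\le g_+$, we obtain (1) for $j\le d$. For $j>d$, use $K<d$ and $g_d\wedge g_+\le g_j\wedge g_+\le g_+$.

\textbf{Part (2).} If $nq_1,nq_2\ge400d$, this is Lemma~\ref{lem:large}. Otherwise we may suppose that $1\le nq_k<400d$ for some $k$. By Lemma~\ref{lem:haar}(b), $\wh\Ucal_k$ contains a uniform $nq_k$-dimensional subspace of $\Ucal_k^\perp$ that is independent of the other view. As above, this subspace can be coupled to be $O(\epsilon)$-close to a uniform subspace of $\R^n$. Its angles with the other view therefore satisfy \eqref{eq:generic}. Hence $g_j\le g_++O(\epsilon)$ for $j\le nq_k$, and (2) follows from (1).
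\end{proof}

\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:weak}}\label{app:general}
Constants may now depend on anything that is fixed as $n\to\infty$. We use two published results.

First, let an $n\times p$ matrix have independent entries from a fixed centred law with variance $\nu^2$ and finite fourth moment. If $n/p\to\beta$, its norm divided by $p^{1/2}$ converges to $\nu(1+\beta^{1/2})$ \cite{ybk}.

Second, we use the spectrum universality theorem of \cite[\S~2.2.1]{bvh}. Let $S=S_0+\sum_iS_i$ be an $N\times N$ Hermitian matrix, with $S_0$ deterministic and the $S_i$ independent, centred, Hermitian and of norm at most $R$. Put
\[
\nu^2=\|E(S-S_0)^2\|,\qquad \nu_*^2=\sup_{\|v\|=\|w\|=1}E|\langle v,(S-S_0)w\rangle|^2.
\]
With probability at least $1-Ne^{-t}$, the spectrum of $S$ is within Hausdorff distance $C(\nu_*t^{1/2}+R^{1/3}\nu^{2/3}t^{2/3}+Rt)$ of the spectrum of a Gaussian matrix with the same mean and covariance.

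Let $G_1,G_2$ be Gaussian noise matrices with entry variances $1/p_k$, independent of each other and of $Z_1,Z_2$. Put $H_k^G=(X_k+G_k)(X_k+G_k)^\top$.

\begin{lemma}\label{lem:univ}
Under Assumption~\ref{a:noise}, for continuous real functions $f_1,f_2$ and fixed $j$,
\[
\sigma_j\{f_1(H_1)f_2(H_2)\}-\sigma_j\{f_1(H_1^G)f_2(H_2^G)\}\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
By \cite{ybk}, all the noise matrices have bounded norm with probability tending to one. Polynomial approximation therefore reduces the claim to polynomials $f_k$. Again by \cite{ybk}, truncating the noise entries at a large constant and restandardizing changes $Z_k$ arbitrarily little in norm. So we may assume that the entries of $p_k^{1/2}Z_k$ are bounded.

For $u\in[0,\pi/2]$, let $T(u)$ be the matrix $f_1(H_1)f_2(H_2)^2f_1(H_1)$ computed with noise $Z_k\cos u+G_k\sin u$. We must compare $\sigma_j\{T(0)\}$ with $\sigma_j\{T(\pi/2)\}$. Factor the polynomials over $\mathbb C$ and use $YY^\top-zI=[Y,-zI][Y,I]^\top$. This gives $T(u)=E_1\cdots E_m$, with $m\ge2$ fixed and each $E_i$ affine in the noise. For real $x$, let
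\[
\Lambda_x(u)=\begin{pmatrix}xI&-E_1&&\\&I&\ddots&\\&&\ddots&-E_{m-1}\\-E_m&&&I\end{pmatrix}.
\]
Deleting the first block row and column leaves a unit triangular matrix with bounded inverse. The corresponding Schur complement is $xI-T(u)$. So $\Lambda_x(u)$ is invertible exactly when $xI-T(u)$ is, and then
\begin{equation}\label{eq:lin}
\|\Lambda_x(u)^{-1}\|\lesssim1+\|\{xI-T(u)\}^{-1}\|.
\end{equation}

Let $\mu_x(u)$ be the least singular value of $\Lambda_x(u)$. Conditionally on $G_1,G_2$, apply \cite{bvh} to the Hermitian dilation of $\Lambda_x(u)$. Each noise entry appears a bounded number of times, so $\nu=O(1)$ and $\nu_*,R=O(n^{-1/2})$. Hence $\mu_x(u)$ changes by $o_P(1)$ when the $Z_k$ are replaced by independent Gaussian matrices.

After this replacement, the law of $\mu_x(u)$ does not depend on $u$. It is also an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables, so it concentrates at its mean. Since $u\mapsto\Lambda_x(u)$ is Lipschitz when the norms are bounded, a finite net in $u$ gives $\sup_{u,u'}|\mu_x(u)-\mu_x(u')|=o_P(1)$.

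Fix $\delta>0$. By \eqref{eq:lin}, with probability tending to one, the following holds for all $x\in\delta\mathbb Z$ in any given bounded interval. If $x$ is at distance at least $\delta$ from the spectrum of some $T(u)$, then $x$ is not an eigenvalue of any $T(u')$.

The interval $(\sigma_j\{T(0)\},\sigma_j\{T(0)\}+3j\delta]$ contains $3j$ grid points. At most $2j$ of them are at distance less than $\delta$ from the spectrum of $T(0)$. So one of them is never crossed by an eigenvalue as $u$ varies. By continuity, $\sigma_j\{T(\pi/2)\}\le\sigma_j\{T(0)\}+3j\delta$. Exchanging the endpoints and letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Gaussian noise.} Suppose first that the noise is Gaussian and $\wh P_k=1(H_k>t_k)$, so that Assumption~\ref{a:inv} holds. The Marchenko--Pastur law gives $\wh r_k/n\to q_{\beta_k}(t_k)$. The limit of $W_k$ is a known type of spectral measure calculation \cite{bgn,noiry}, which we include with the index $k$ dropped.

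Let $Y_0=U^\top Y$ and $Z_0=U_\perp^\top Z$, where $U_\perp$ is a frame of $\Ucal^\perp$. For nonreal $z$, the Schur complement formula gives
\[
U^\top(H-zI)^{-1}U=-z^{-1}\{I+Y_0(Z_0^\top Z_0-zI)^{-1}Y_0^\top\}^{-1}.
\]
Here $Y_0Y_0^\top\to I+\Theta^2$, while $Z_0$ is independent of $Y_0$ and invariant under right rotations. So the right side converges in probability to $-z^{-1}\{I+m(z)(I+\Theta^2)\}^{-1}$. The function $m$ is the limiting Stieltjes transform of $Z_0^\top Z_0$, and it solves $z=-1/m+\beta/(1+m)$.

Put $\ell=1+\theta^2$. For $x\in(x_-,x_+)$, the equation for $m$ gives $|m|^2=1/x$ and $2\operatorname{Re}m=-(x+1-\beta)/x$. Hence
\[
\operatorname{Im}\frac{-1}{x(1+\ell m)}=\frac{\ell\operatorname{Im}m}{\ell(\theta^2+\beta)-\theta^2x}=\frac{\pi\beta\ell f_\beta(x)}{\theta^2(x_\theta-x)}.
\]
The only possible pole on $(0,\infty)$ is where $m=-1/\ell$, that is, at $x_\theta$. It is present exactly when $\theta^4>\beta$, and its mass is $1/\{x_\theta\ell m'(x_\theta)\}=(\theta^4-\beta)/\{\theta^2(\theta^2+\beta)\}$. By Stieltjes inversion and polarization, $U^\top\wh PU$ converges in probability to the diagonal matrix given by \eqref{eq:w}.

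Now apply Theorem~\ref{thm:main} with $d=\lceil n^{1/2}\rceil$, together with the continuity in Lemma~\ref{lem:chain}. This proves both conclusions for Gaussian noise, at the levels $t_k$ and at all nearby levels.

\textbf{General noise.} For small $\delta>0$, choose continuous functions $f_k^\pm$ with
\[
1(x>t_k+2\delta)\le f_k^-(x)\le1(x>t_k+\delta),\qquad1(x>t_k-\delta)\le f_k^+(x)\le1(x>t_k-2\delta).
\]
For symmetric $A$ and $B$, we have $\sigma_j(AB)^2=\sigma_j(BA^2B)=\sigma_j(AB^2A)$. So $\sigma_j(AB)$ is nondecreasing in $A^2$ and in $B^2$. By Assumption~\ref{a:level}, with probability tending to one,
\[
\sigma_j\{f_1^-(H_1)f_2^-(H_2)\}\le\sigma_j(\wh M)\le\sigma_j\{f_1^+(H_1)f_2^+(H_2)\}.
\]
Apply Lemma~\ref{lem:univ} and then the same monotonicity. Up to $o_P(1)$, $\sigma_j(\wh M)$ lies between the values for Gaussian noise at the levels $t_k+2\delta$ and $t_k-2\delta$. Both $s_+$ and $s_j$ are continuous in the levels at $(t_1,t_2)$, so letting $\delta\to0$ proves the first conclusion. If $q_1,q_2>0$, they stay positive at nearby levels, and the second conclusion follows in the same way. If $q_1=q_2=0$, then $s_+=0$ and the two conclusions coincide.
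\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
For rank one and $q_1,q_2>0$, the condition $K=1$ reads
\begin{equation}\label{eq:visible}
\Gamma^2\prod_k\frac{W_k-q_k}{\{q_k(1-q_k)\}^{1/2}}>1.
\end{equation}
At $\theta=\beta^{1/4}$, we have $x_\theta=x_+$. Take $t=x_+-h$ and let $h\downarrow0$. By \eqref{eq:w}, $w_\beta(\theta,t)$ is of exact order $h^{1/2}$, and $q_\beta(t)$ is of exact order $h^{3/2}$. So each ratio in \eqref{eq:visible} diverges. Fix $h$ small enough that \eqref{eq:visible} holds and $q_1+q_2<1$. By Fatou's lemma, \eqref{eq:visible} still holds for $\theta_{k1}$ slightly below $\beta_k^{1/4}$. Theorem~\ref{thm:general} then gives $\sigma_1(\wh M)-\sigma_2(\wh M)\to s_1-s_+>0$.

If instead $1\le\wh r_k=o(n)$, then Weyl's inequality, \cite{ybk} and the Marchenko--Pastur law show that Assumption~\ref{a:level} holds with $t_k=x_+$. In that case $q_k=W_k=0$, and so $s_1=0$.
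\end{proof}

\end{document}
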